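\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Exact Convergence Exponents for Stochastic Gradient Descent with Diagonal Learning Rates and Momentum Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Lipschitz convex problems, Stochastic Gradient Descent (SGD) with a scalar learning rate already attains the optimal error $N^{-1/2}$, so momentum cannot improve the rate. This changes once every coordinate has its own learning rate schedule. Suppose that, relative to a common scalar schedule, each coordinate's learning rate decreases by a total factor of at most $K$. We determine the exact dimension-free worst-case exponents of the last iterate. With the best momentum schedule the exponent is $2\sqrt K/(\sqrt K+1)^2$. Without momentum, or with a fixed momentum parameter, it is multiplied by $\frac2\pi\arcsin(K^{-1/2})$. Accuracy $\epsilon$ thus costs $\epsilon^{-\Theta(K)}$ samples for SGD and $\epsilon^{-\Theta(\sqrt K)}$ with scheduled momentum. Already for $K=2$, momentum doubles the exponent.
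\end{abstract}

\section{Introduction}
In this paper, we determine how much momentum is worth when learning rates are scheduled separately for each coordinate. To minimize a convex function $f:\R^d\to\R$ from stochastic gradients $g_k$, SGD takes the steps $x_{k+1}=x_k-\eta_kg_k$. Given \textit{momentum parameters} $\zeta_k\in[0,1]$, the Heavy Ball Method in its usual implementation is
\begin{equation}\label{method}
m_k=\zeta_km_{k-1}+g_k,\qquad x_{k+1}=x_k-\eta_km_k,\qquad m_{-1}=0 .
\end{equation}
We let the \textit{learning rates} be diagonal matrices
$$
\eta_k=h_kD_k,\qquad I\succeq D_0\succeq D_1\succeq\dots\succeq I/K,
$$
with scalars $h_k$. This describes step decay applied to different layers at different times, and adaptive rules whose denominators increase within a bounded range. Eliminating $m_k$ gives a heavy ball recursion with the diagonal momentum matrix $\zeta_k\eta_k\eta_{k-1}^{-1}$. Lu \cite{lu} studies continuous approximations, in the tradition of \cite{lte}, to such recursions with decreasing diagonal learning rates, and observes that proofs of when momentum is effective are lacking.

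For $K=1$ there is little to gain. The rate $N^{-1/2}$ is optimal \cite{ny}. The last iterate of SGD misses it by a logarithm under standard schedules \cite{sz,hlpr}, and the logarithm is removed either by a better schedule \cite{jnn} or by momentum increasing to $1$ \cite{tao,llo}. For small learning rates, SGD with and without momentum stay close \cite{wang}. On least squares problems, momentum is known to speed up the decay of the bias \cite{pan} and to improve power-law scaling exponents \cite{ferbach,bm}.

For $K>1$ the usual analysis measures the distance to a minimizer in a norm that changes with $D_k$. It then either assumes a bounded domain \cite{dhs,rkk,tao} or pays for each change of norm \cite{cv}, which can cost a factor $K^d$. In online learning, a changing regularizer can ruin regret bounds on unbounded domains \cite{op}. See \cite{lnen,ak,ow} for the role of boundedness in the analysis of AdaGrad. We know of no published sharp rate for \eqref{method} on unconstrained stochastic convex problems.

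We show that the error has two sources. Let $t$ be the total effective learning rate. The first source is slow descent, of size $t^{-\gamma_*}$, which no momentum schedule removes. The second is a cost of taking discrete steps. For SGD it has size $tN^{-\kappa_*}$ with $\kappa_*<1$, and scheduled momentum reduces it to the statistical minimum $t/N$. Here
\begin{equation}\label{exponents}
\gamma_*=\frac{2\sqrt K}{K+1},\qquad \kappa_*=\frac2\pi\arcsin\frac1{\sqrt K}.
\end{equation}

Section \ref{prelim} collects two inequalities and our assumptions, and Section \ref{main} states the result. The upper bounds are proved in Sections \ref{sgd} and \ref{mom}, and the matching lower bounds in Section \ref{lower}.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Fix $K>1$ and put $\rho=\sqrt K$. We write $x(i)$ for a coordinate of $x$, $\mathbf e_i$ for a coordinate vector, and $|x|_W^2=\ip x{Wx}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$ and on the fixed parameters $\gamma,\kappa,\bar\zeta$ of the statement at hand. A sequence is \textit{unimodal} if it is first nondecreasing and then nonincreasing, as with warm-up followed by decay.

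\subsection{Two Inequalities}
Each exponent in \eqref{exponents} is the threshold for the positivity of a quadratic form. For $0<\kappa<1$, define $a_m$ by $(1-z)^{-\kappa}=\sum_{m\ge0}a_mz^m$. This sequence is decreasing and convex, with $a_0=1$ and $a_m\asymp(m+1)^{\kappa-1}$. The first lemma rests on a bound for the angle between past and future, an idea of Helson and Szeg\H{o} \cite{hs}.

\begin{lemma}\label{sector}
Let $0<\kappa<\kappa_*$. For all $n\ge1$, real $v_0,\dots,v_n$ and $1\le w_0\le\dots\le w_n\le K$,
$$
\sum_{0\le j\le k\le n}w_ka_{k-j}v_kv_j\ \ge\ c\,n^{\kappa-1}\max_\tau\Bigl(\sum_{k<\tau}v_k\Bigr)^2 .
$$
\end{lemma}
\begin{proof}
For complex vectors put $\cB(u,v)=\sum_{j\le k}a_{k-j}\bar u_kv_j$. By P\'olya's criterion, the even extension of a nonnegative, nonincreasing, convex sequence is positive semidefinite. Applying it to $(a_m-a_n)_+$ gives, for real $v$,
\begin{equation}\label{polya}
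2\cB(v,v)\ge|v|^2+a_n\Bigl(\sum_kv_k\Bigr)^2 .
\end{equation}
By Parseval's identity, $\cB(u,u)$ is the limit as $r\uparrow1$ of
$$\frac1{2\pi}\int_0^{2\pi}(1-re^{i\omega})^{-\kappa}\Bigl|\sum_ku_ke^{ik\omega}\Bigr|^2d\omega .$$
Hence it lies in the sector $|\arg z|\le\phi:=\pi\kappa/2$. Note that $\rho\sin\phi<1$.

Split $v=v^-+v^+$ into the parts supported on $k<\tau$ and $k\ge\tau$. Put $p_\pm=\cB(v^\pm,v^\pm)$ and $y=\cB(v^+,v^-)$; the other cross term vanishes. If both parts are nonzero, then $u=v^-/\sqrt{p_-}+e^{-i\vartheta}v^+/\sqrt{p_+}$ has $\cB(u,u)=2+e^{i\vartheta}y/\sqrt{p_-p_+}$. This circle lies in the sector, so $|y|\le2\sin\phi\sqrt{p_-p_+}$. The same is trivially true if one part is zero. Therefore
\begin{equation}\label{split}
(1-\sin\phi)(p_-+p_+)\le\cB(v,v)\le2(p_-+p_+).
\end{equation}
For the weight equal to $1$ before $\tau$ and to $K$ from $\tau$ on, the sum in the lemma is
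$$
p_-+K(p_++y)\ge(1-\rho\sin\phi)(p_-+Kp_+)\ge c\,\cB(v,v).
$$
Every admissible $w$ is a convex combination of such weights, so the sum is always at least $c\,\cB(v,v)$. Now use the first inequality of \eqref{split}, and \eqref{polya} for $v^-$.
\end{proof}

\begin{lemma}\label{form}
For $0<\gamma<\gamma_*$, the form
$$
wz^2+\gamma(w-\rho)zx+\tfrac12\gamma\rho(1-\gamma)x^2
$$
is positive definite in $(z,x)$, uniformly in $w\in[1,K]$.
\end{lemma}
\begin{proof}
We need $\gamma(w-\rho)^2<2\rho(1-\gamma)w$. As in the Kantorovich inequality, $(w-1)(w-K)\le0$ gives $(w-\rho)^2\le(\rho-1)^2w$. Finally, $\gamma(\rho-1)^2<2\rho(1-\gamma)$ is equivalent to $\gamma<\gamma_*$.
\end{proof}

\subsection{Assumptions}
We run \eqref{method} for $N$ steps under the following conditions.
\begin{enumerate}
\item[(A1)] $f:\R^d\to\R$ is convex and $G$-Lipschitz, and has a minimizer within distance $R$ of $x_0$.
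\item[(A2)] $\eta_k=h_kD_k$ with diagonal $I\succeq D_0\succeq D_1\succeq\dots\succeq I/K$. The \textit{tuning} $(h,\zeta)$ consists of deterministic numbers $h_k\in(0,R/G]$ and $\zeta_k\in[0,1]$, which may depend on $N,K,G,R$.
\item[(A3)] For some filtration $(\mathcal F_k)$, the variables $g_k$ and $D_k$ are $\mathcal F_{k+1}$-measurable, $\E[g_k\mid\mathcal F_k]\in\partial f(x_k)$, and $\E|g_k|^2\le G^2$.
\end{enumerate}
The worst-case error of a tuning is
$$
\Err_N(h,\zeta)=\sup\frac{\E f(x_N)-\min f}{GR},
$$
where the supremum is over all $d$, $f$, $x_0$, $(g_k)$ and $(D_k)$ satisfying (A1)--(A3).

From Section \ref{sgd} on we rescale so that $G=R=1$, and we take $0$ to be the minimizer, with $f(0)=0$. We write $F_k=\E f(x_k)$, $W_k=D_k^{-1}$ and $v_k=x_{k+1}-x_k$. When convenient we append a step $k=N$ with an exact subgradient and $D_N=D_{N-1}$. By convexity,
\begin{equation}\label{convex}
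\E\ip{g_k}{x_k-y}\ge F_k-\E f(y)\qquad\text{for }y\in\{0,x_0,\dots,x_k\}.
\end{equation}

\section{Main Theorem}\label{main}
\begin{theorem}\label{mainthm}
Fix $K>1$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] Without momentum,
$$
\inf_{h\ \mathrm{unimodal}}\Err_N(h,0)=N^{-\kappa_*\gamma_*/(1+\gamma_*)+o(1)},
$$
and a constant $h$ attains this exponent. For every fixed $\bar\zeta<1$, the infimum over constant $h$ and all momentum schedules with $\zeta_k\le\bar\zeta$ has the same exponent.
\item[(ii)] With an arbitrary momentum schedule,
$$
\inf_{h\ \mathrm{nonincreasing},\ \zeta}\Err_N(h,\zeta)=N^{-\gamma_*/(1+\gamma_*)+o(1)} .
$$
The exponent is approached by constant $h$ and $\zeta_k=1-p/(k+k_0)$.
\end{enumerate}
\end{theorem}

Some values of the two exponents are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$K$&$\downarrow1$&$2$&$4$&$10$&$\to\infty$\\\hline
SGD or fixed momentum&$1/2$&$0.243$&$4/27$&$0.075$&$\sim4/(\pi K)$\\
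Scheduled momentum&$1/2$&$0.485$&$4/9$&$0.365$&$\sim2/\sqrt K$
\end{tabular}
\end{center}

\begin{remark}
Theorems \ref{sgdthm} and \ref{lowerthm}(b) give a sharp threshold for SGD with the textbook learning rate $h=R/(G\sqrt N)$. Its worst-case error tends to $0$ if $K<2$ and to $\infty$ if $K>2$.
\end{remark}

\begin{remark}
The upper bounds allow $D_k$ to depend on all samples, including the current one. The lower bounds use only predetermined schedules in which each entry of $D_k$ drops at most once, from $1$ to $1/K$. The theorem concerns \eqref{method} with a tuning that does not depend on $(D_k)$. Methods that rescale past steps when $D_k$ changes, such as dual averaging \cite{dhs}, are outside its scope.
\end{remark}

\section{Upper Bound without Momentum}\label{sgd}
In this section $\zeta\equiv0$ and $h_k\equiv h\le1$.
\begin{theorem}\label{sgdthm}
For $0<\gamma<\gamma_*$ and $0<\kappa<\kappa_*$,
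$$\Err_N(h,0)\le C\bigl((hN)^{-\gamma}+hN^{1-\kappa}\bigr).$$
\end{theorem}
The proof follows Figure \ref{fig}. Lemma \ref{descent} limits how fast the objective can increase. Lemma \ref{epoch} then shows that a moving average of the iterates obeys, up to small errors, the estimates of the ODE $\dot X=-D_t\nabla f(X)$.
\begin{figure}[H]
$$
\begin{array}{ccccccc}
&&&&\fbox{Lemma \ref{form}}&&\\
&&&&\downarrow&&\\
\fbox{Lemma \ref{sector}}&\to&\fbox{Lemma \ref{descent}}&\to&\fbox{Lemma \ref{epoch}}&\to&\fbox{Theorem \ref{sgdthm}}
\end{array}
$$
\caption{Dependencies in the upper bound for SGD}\label{fig}
\end{figure}

Put $\Osc(s,s')=\E\sum_i\max_{s\le k\le s'}(x_k(i)-x_s(i))^2$. The next proof compares each iterate with all earlier ones, as in \cite{sz}. The weights form a multiplier in the sense of Zames and Falb \cite{zf}.

\begin{lemma}\label{descent}
For $0\le s<s+n\le N$,
$$
F_{s+n}+c\,\frac{\Osc(s,s+n)}{hn}\le F_s+Chn^{1-\kappa}.
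$$
\end{lemma}
\begin{proof}
Shift the indices so that $s=0$. For $k\ge1$, summation by parts gives
$$
\sum_{j<k}a_{k-j}v_j=a_k(x_k-x_0)+\sum_{i=1}^{k-1}(a_{k-i}-a_{k-i+1})(x_k-x_i).
$$
The coefficients are nonnegative, so \eqref{convex} yields
$$\E\Bigl\langle g_k,\sum_{j<k}a_{k-j}v_j\Bigr\rangle\ge\sum_{j<k}a_{k-j}(F_{j+1}-F_j).$$
We have $g_k=-W_kv_k/h$ and $\E|v_k|^2_{W_k}\le h^2$. Sum over $k\le n$, and apply Lemma \ref{sector} to each coordinate and each sample path. This gives
$$
\sum_{m=1}^na_m(F_{n-m+1}-F_0)+\frac{cn^{\kappa-1}}h\Osc(0,n)\le(n+1)h .
$$
Divide by $\sum_{m=1}^na_m\asymp n^\kappa$. With the decreasing probability weights $\pi_m\propto a_m$,
$$
\sum_{m=1}^n\pi_mF_{n-m+1}+c\,\frac{\Osc(0,n)}{hn}\le F_0+C_0hn^{1-\kappa}.
$$
By induction on the length of the interval, $F_n\le F_{n-m+1}+Ch(m-1)^{1-\kappa}$. Since $\pi_m$ decreases, $\sum_m\pi_m(m-1)^{1-\kappa}\le n^{1-\kappa}/(2-\kappa)$. The induction closes with $C=C_0(2-\kappa)/(1-\kappa)$.
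\end{proof}

\begin{lemma}\label{epoch}
Let $\Phi_n=F_n+\E|x_n|^2/(hn)$. For every integer $B\ge2$ there is $C_B$ such that
$$
\Phi_{2Bn}\le CB^{-\gamma}\Phi_n+C_Bhn^{1-\kappa}\qquad\text{whenever }n\ge C_B\text{ and }2Bn\le N,
$$
where $C$ does not depend on $B$.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be small, let $n\ge\varepsilon^{-2}$, and put $\cE=\Phi_n+\varepsilon^{-2}hn^{1-\kappa}$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $B$ fixed, uniformly in $n$, $h$ and the problem. By Lemma \ref{descent},
\begin{equation}\label{almost}
F_{s'}\le F_s+o(\cE)\le\cE+o(\cE)\qquad(n\le s\le s'\le2Bn).
\end{equation}

\textit{1. Oscillations.} Cover $[n,(B+1)n]$ by consecutive blocks of length $m_0=\lceil\varepsilon n\rceil$. Let $\omega_q(i)$ be the largest deviation of coordinate $i$ on block $q$ from its value at the start of the block. Summing Lemma \ref{descent} over the blocks gives
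\begin{equation}\label{blocks}
\E\sum_{q,i}\omega_q(i)^2=O(hm_0\cE).
\end{equation}
For indices in $[n,(B+1)n]$, the difference $|x_k(i)-x_{k-j}(i)|$ is at most twice the sum of $\omega_q(i)$ over the block containing $k$ and the $\lceil j/m_0\rceil$ blocks before it. By Cauchy--Schwarz, for $m\ge m_0$ and over the same range of indices,
\begin{equation}\label{sup}
\E\sum_i\max_{|k-k'|\le m}(x_k(i)-x_{k'}(i))^2=O(hm\cE),\qquad
\E\sum_i\max_kx_k(i)^2=O(hn\cE).
\end{equation}

\textit{2. A window length on which the drops are harmless.} Put
$$
Z_{s,m}=\E\sum_{k=s+1}^{s+m-1}|x_k-x_s|^2_{W_k-W_{k-1}},\qquad Z_m=\frac1{hm^2}\sum_{s=n}^{Bn-1}Z_{s,m}.
$$
Let $m$ range over the numbers $2^lm_0\le\sqrt\varepsilon\,n$ with $l\ge0$. Then
$$
\sum_mZ_m\le\frac2h\,\E\sum_{k=n+1}^{(B+1)n}\ \sum_{j=1}^{k-n}\frac{|x_k-x_{k-j}|^2_{W_k-W_{k-1}}}{\max(j,m_0)^2}.
$$
Hardy's inequality $\sum_l(l^{-1}\sum_{q\le l}b_q)^2\le4\sum_qb_q^2$, applied to the blocks read backwards from $k$, gives
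$$
\sum_j\frac{(x_k(i)-x_{k-j}(i))^2}{\max(j,m_0)^2}\le\frac C{m_0}\sum_q\omega_q(i)^2 .
$$
Each entry of $W_k$ increases by less than $K$ in total, so $\sum_mZ_m=O(\cE)$ by \eqref{blocks}. The number of terms tends to infinity as $\varepsilon\to0$. We may therefore fix $m\in[\varepsilon n,\sqrt\varepsilon\,n]$ with $Z_m=o(\cE)$. Define
$$
y_s=\frac1m\sum_{j=0}^{m-1}x_{s+j},\qquad\Delta_s=y_{s+1}-y_s=\frac{x_{s+m}-x_s}m,\qquad n'=Bn+m,
$$
and the weights $b_s=(s/n)^\gamma$ and $b_s'=\gamma b_s/s$. Sums over $s$ below run over $n\le s<Bn$.

\textit{3. Decrease of the objective.} By \eqref{convex}, for $y\in\{0,x_0,\dots,x_k\}$,
\begin{equation}\label{evi}
2h(F_k-\E f(y))\le\E|x_k-y|_{W_k}^2-\E|x_{k+1}-y|_{W_k}^2+h^2 .
\end{equation}
Take $y=x_s$, sum over $s\le k<s+m$, and use $W_{s+m-1}\succeq W_s$ to get
$$
\frac{\E|\Delta_s|^2_{W_s}}h\le\frac2{m^2}\sum_{j=0}^{m-1}(F_s-F_{s+j})+\frac{Z_{s,m}}{hm^2}+\frac hm .
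$$
For $j<m=o(n)$, summation by parts and \eqref{almost} give
$$
\sum_sb_s(F_s-F_{s+j})\le j\Bigl(\cE+\sum_sb_s'F_s-B^\gamma F_{n'}+o(\cE)\Bigr).
$$
The bracket is $O(\cE)$. Also $2m^{-2}\sum_{j<m}j=1-o(1)$ and $hn/m=o(\cE)$. Hence
\begin{equation}\label{dissip}
\frac1h\sum_sb_s\E|\Delta_s|_{W_s}^2+B^\gamma F_{n'}\le\cE+\sum_sb_s'F_s+o(\cE).
\end{equation}

\textit{4. Distance to the minimizer.} Taking $y=0$ in \eqref{evi} gives $\sum_sb_s'F_s\le\cL(x)+o(\cE)$, where
$$
\cL(x)=\frac1{2h}\sum_sb_s'\,\E\bigl(|x_s|^2_{W_s}-|x_{s+1}|_{W_s}^2\bigr).
$$
Each entry of $b_s'W_s$ has size and total variation $O(1/n)$. Summation by parts, Cauchy--Schwarz and \eqref{sup} therefore show that $\cL(x)-\cL(y)=O(\sqrt{m/n}\,\cE)=o(\cE)$. Moreover,
$$\cL(y)\le-\frac1h\sum_sb_s'\,\E\ip{W_s\Delta_s}{y_s}.$$
Let $\mu=\gamma\rho/2$. For large $s$, all $w\in[1,K]$ and all real $y,\Delta$,
$$
s^\gamma w\Delta^2+\gamma s^{\gamma-1}w\Delta y\ge\mu\bigl((s+1)^{\gamma-1}(y+\Delta)^2-s^{\gamma-1}y^2\bigr).
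$$
Indeed, the difference of the two sides, divided by $s^{\gamma-2}$, is a form in $(s\Delta,y)$ that converges to the form of Lemma \ref{form}. Insert these estimates in \eqref{dissip} and telescope:
$$
B^\gamma\Bigl(F_{n'}+\mu\frac{\E|y_{Bn}|^2}{hBn}\Bigr)\le\cE+\mu\frac{\E|y_n|^2}{hn}+o(\cE).
$$
By \eqref{sup} we may replace $y_n$ and $y_{Bn}$ by $x_n$ and $x_{n'}$ at a cost $o(\cE)$. Thus $\Phi_{n'}\le CB^{-\gamma}\cE$ once $\varepsilon$ is small in terms of $B$. Lemma \ref{descent} on $[n',2Bn]$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{sgdthm}}
Apply Lemma \ref{epoch} with an exponent $\gamma'\in(\gamma,\gamma_*)$, and fix $B$ with $CB^{-\gamma'}\le(2B)^{-\gamma}$. Let $n_0=\lceil\max(C_B,1/h)\rceil$ and $n_j=(2B)^jn_0$.

Since $F_k^2\le\E|x_k|^2\le(1+hk)^2$, the theorem holds if $N\le n_0$, and otherwise $\Phi_{n_0}\le C$. Iterating the lemma gives $\Phi_{n_j}\le C((hn_j)^{-\gamma}+hn_j^{1-\kappa})$. Take the last $n_j\le N$ and apply Lemma \ref{descent} on $[n_j,N]$. \qed

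\section{Upper Bound with Momentum}\label{mom}
Friction of order $1/k$ is familiar from accelerated methods \cite{sbc}. What matters here is that lowering a learning rate in \eqref{method} can only lower the kinetic energy $|m_k|^2_{\eta_k}$.

\begin{theorem}\label{momthm}
Let $0<\gamma<\gamma_*$. There are $p$ and $C$ such that for every $k_0\ge C$, the tuning $h_k\equiv h=k_0^{-2}$, $\zeta_k=1-p/(k+k_0)$ satisfies
$$
\Err_N(h,\zeta)\le(1+\rho p)(k_0/N)^{2\gamma}+2N/k_0^2 .
$$
\end{theorem}
\begin{proof}
Take $k_0\ge2p$, so that $\zeta_k\ge1/2$. Put $s=k+k_0$ and
$$
A_k=s^{2\gamma},\quad A_k'=A_k-A_{k-1},\quad B_k=\gamma\rho p\,s^{2\gamma-2},\quad e_k=h|m_k|^2_{D_k},\quad y_k=\ip{m_k}{x_k},
$$
with $x_{-1}=x_0$ and $D_{-1}=D_0$. By \eqref{convex},
$$
A_kF_k-A_{k-1}F_{k-1}\le\E\bigl[A_{k-1}\ip{g_k}{v_{k-1}}+A_k'\ip{g_k}{x_k}\bigr].
$$
Expanding $|m_k|^2_{D_{k-1}}$ and using $D_k\preceq D_{k-1}$ gives
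$$
\ip{g_k}{v_{k-1}}\le-\frac{e_k}{2\zeta_k}+\frac{\zeta_k}2e_{k-1}+h|g_k|^2 .
$$
Directly from \eqref{method}, $\ip{g_k}{x_k}=y_k-\zeta_ky_{k-1}+\zeta_ke_{k-1}$. Summing over $0\le k\le N$,
\begin{equation}\label{momsum}
A_NF_N\le A_{-1}F_0+(N+1)hA_N-\E\sum_{k<N}(\alpha_ke_k-\beta_ky_k)+\E\Bigl[A_N'y_N-\frac{A_{N-1}}2e_N\Bigr],
\end{equation}
where, for fixed $p$,
\begin{align*}
\alpha_k&=\frac{A_{k-1}}{2\zeta_k}-\frac{\zeta_{k+1}A_k}2-\zeta_{k+1}A_{k+1}'=s^{2\gamma-1}\bigl(p-3\gamma+O(1/s)\bigr),\\
\beta_k&=A_k'-\zeta_{k+1}A_{k+1}'=2\gamma s^{2\gamma-2}\bigl(p+1-2\gamma+O(1/s)\bigr).
\end{align*}
We have $he_k=|v_k|^2_{W_k}$ and $hy_k=-\ip{W_kv_k}{x_k}$. So each coordinate contributes to
$$
\frac{h(\alpha_ke_k-\beta_ky_k)-B_{k+1}|x_{k+1}|^2+B_k|x_k|^2}{4p\,s^{2\gamma-3}}
$$
a quadratic form in $z=sv_k(i)/2$ and $x=x_k(i)$. As $s\to\infty$ and then $p\to\infty$, this form converges to that of Lemma \ref{form}. Fix a large $p\ge3\rho$, and then take $k_0$ large. The displayed expression is then nonnegative, so
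$$
\sum_{k<N}(\alpha_ke_k-\beta_ky_k)\ge\frac{B_N|x_N|^2-B_0|x_0|^2}h .
$$
By completing the square, the last bracket in \eqref{momsum} is at most
$$\frac{K(A_N')^2|x_N|^2}{2hA_{N-1}}\le\frac{B_N|x_N|^2}h .$$
Thus $A_NF_N\le k_0^{2\gamma}+B_0/h+2NhA_N$, and $B_0/h\le\rho p\,k_0^{2\gamma}$.
\end{proof}

\section{Lower Bounds}\label{lower}
The \textit{total effective learning rate} of a tuning is
$$
t=\sum_{k<N}h_kM_k,\qquad M_k=1+\zeta_kM_{k-1},\quad M_{-1}=0 .
$$
It is the distance travelled under a constant unit gradient when $D_k\equiv I$.

\begin{theorem}\label{lowerthm}
Let $\gamma_*<\gamma<1$, $\kappa_*<\kappa<1$ and $\bar\zeta<1$.
\begin{enumerate}
\item[(a)] Every tuning has $\Err_N\ge t/(40N)$.
\item[(b)] If $\zeta\equiv0$ and $h$ is unimodal, or if $h$ is constant and $\zeta_k\le\bar\zeta$, then
$$\Err_N\ge c\,tN^{-\kappa}/\log^2(2N).$$
\item[(c)] If $\zeta\equiv0$ or $h$ is nonincreasing, then $\Err_N\ge c(1+t)^{-\gamma}$.
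\end{enumerate}
\end{theorem}

Part (a) is standard. Take $d=1$, $D_k=1$, $x_0=0$ and $f(x)=\delta|x|$ with $\delta=1/(4\sqrt N)$. Add independent symmetric noise $\pm\frac12$ to the subgradients. Then $x_N=-\sum_k\omega_kg_k$ with deterministic $\omega_k\ge0$ of sum $t$. Khintchine's inequality gives $\E|x_N|\ge t/(2\sqrt{2N})-\delta t$, which proves (a).

Parts (b) and (c) share a template in $\ell^2(\mathbb Z)$. Given a nonnegative, square-summable sequence $(\varphi_l)_{l\ge0}$, put
$$
u_j(i)=\begin{cases}\rho\varphi_{j-i},&i\le j,\\-\varphi_{i-j-1},&i>j,\end{cases}\qquad
D^{(j)}_{ii}=\begin{cases}1/K,&i\le j,\\1,&i>j,\end{cases}\qquad V_j=-D^{(j)}u_j .
$$
Let $\chi_m=\sum_l\varphi_l\varphi_{l+m}$ and $\sigma_m=\sum_{l+l'=m-1}\varphi_l\varphi_{l'}$. Splitting each inner product into three ranges of $i$ gives, for $m\ge0$,
\begin{equation}\label{gram}
\begin{gathered}
P_m:=\ip{u_{j+m}}{V_j}=\rho\sigma_m-2\chi_m,\qquad P_m':=\ip{u_{j-m}}{V_j}=\sigma_m/\rho-2\chi_m,\\
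\ip{u_j}{u_{j+m}}=(K+1)\chi_m-\rho\sigma_m .
\end{gathered}
\end{equation}

Each example below uses finitely many vectors and finitely many groups of coordinates with a common schedule. Restricting each group to the span of the projections of these vectors gives an example in $\R^d$ with diagonal $D_k$. Also, replacing $f$ by $a^2f(\cdot/a)$ scales iterates and gradients by $a$. So it suffices that $|x_0|$ and the Lipschitz constant be at most $C$.

\subsection{Proof of Theorem \ref{lowerthm}(b)}
We make the iterates climb away from the minimizer. For $K=1$, a climb of logarithmic height was constructed in \cite{hlpr}.

Let $\alpha=(1-\kappa)/2$ and $\rho'=1/\cos(\pi\alpha)<\rho$. We may decrease $\kappa$ towards $\kappa_*$, so assume $(K+1)\rho'>2\rho$. Define $\varphi$ by $\sum_l\varphi_lz^l=(1-z)^{-\alpha}$. The binomial series and Gauss's hypergeometric sum (see \cite{hosking}) give, for $m\ge1$,
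$$
\sigma_m=\frac{\Gamma(m-1+2\alpha)}{\Gamma(2\alpha)\Gamma(m)}\asymp m^{-\kappa},\qquad
\chi_m=\frac{\Gamma(1-2\alpha)\Gamma(m+\alpha)}{\Gamma(\alpha)\Gamma(1-\alpha)\Gamma(m+1-\alpha)} .
$$
By the reflection formula,
$$
\frac{2\chi_m}{\sigma_m}=\rho'\,\frac{\Gamma(m)\Gamma(m+\alpha)}{\Gamma(m-1+2\alpha)\Gamma(m+1-\alpha)} .
$$
The last fraction tends to $1$, and it is at most $1$ because $\Gamma$ is log-convex. By \eqref{gram}, for some constant $m_0$,
\begin{equation}\label{signs}
P_m\asymp m^{-\kappa}\quad(m\ge1),\qquad\ip{u_j}{u_{j+m}}\asymp m^{-\kappa}\quad(m\ge m_0),
\end{equation}
and in particular these quantities are positive. Since $l+l'<M$ implies $|l-l'|\le M$, and since $\chi_M\le\chi_0$, we also have
\begin{equation}\label{future}
\sum_{m=0}^MP_m'\le0,\qquad P_M'\ge P_0'\qquad(M\ge0).
\end{equation}

There are $n$ consecutive steps, and a number $\bar h$, with $\bar h\le h_k\le2\bar h$ on these steps and
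$$ct/\log(2N)\le\bar hn\le t .$$
For constant $h$, take the whole run and $\bar h=h$. In the unimodal case, discard the steps smaller than $\max_kh_k/(2N)$ and sort the others into dyadic classes. Each class is a union of at most two intervals, and we take the interval of largest sum.

Renumber the chosen steps as $0,\dots,n-1$. Start at the origin, and before these steps use zero gradients and $D_k=I$. During them use $D_k=D^{(k)}$ and
$$g_k=(\bar h/h_k)u_k-\zeta_ku_{k-1},$$
omitting the last term for $k=0$. In both cases $x_{k+1}-x_k=\bar hV_k$.

For $j<k$, we have $\ip{u_k}{x_k-x_j}=\bar h\sum_{m=1}^{k-j}P_m$. The product $\ip{u_{k-1}}{x_k-x_j}$ is smaller, because $P_0<0<P_{k-j}$. For $j>k$, \eqref{future} shows that $\ip{u_k}{x_j-x_k}$ is at most $0$ and at most $\ip{u_{k-1}}{x_j-x_k}$. Therefore
\begin{equation}\label{climb}
\ip{g_k}{x_k-x_j}\ge c\bar h(k-j)n^{-\kappa}\quad(j<k),\qquad\ip{g_k}{x_j-x_k}\le0\quad(k<j\le n).
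\end{equation}
Let $\bar u$ be the mean of $u_l$ over $n+m_0\le l<2n+m_0$. By \eqref{signs}, for $0\le k<n$,
\begin{equation}\label{ubar}
|\bar u|^2\le Cn^{-\kappa},\qquad\ip{\bar u}{u_k}\ge cn^{-\kappa},\qquad\ip{\bar u}{V_k}\asymp n^{-\kappa}.
\end{equation}
With $\varepsilon=\varepsilon_0\bar hn/t$ and a small constant $\varepsilon_0$, define
$$
f(x)=\max\Bigl\{0,\ \varepsilon\ip{\bar u}x,\ \max_{0\le k<n}\bigl(\varepsilon\ip{\bar u}{x_k}+\ip{g_k}{x-x_k}\bigr)\Bigr\}.
$$
By \eqref{climb} and \eqref{ubar}, $\ip{g_k-\varepsilon\bar u}{x_j-x_k}\le0$ for $0\le j\le n$. Hence $f(x_j)=\varepsilon\ip{\bar u}{x_j}$. In particular $f(0)=0=\min f$ and $g_k\in\partial f(x_k)$.

If steps remain, then $\zeta\equiv0$. On them use $D_k=I/K$ and the gradient $\varepsilon\bar u$. The iterates then move in the direction $-\bar u$, and $\ip{g_k-\varepsilon\bar u}{\bar u}\ge0$ for $k<n$. So no piece with index $k$ overtakes $\varepsilon\ip{\bar u}x$. Throughout,
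$$
\ip{\bar u}x\ge c\bar hn^{1-\kappa}-C\varepsilon tn^{-\kappa}\ge\tfrac c2\bar hn^{1-\kappa}>0,
$$
so $\varepsilon\bar u$ is indeed a subgradient. The final value of $f$ is at least $c(\bar hn)^2n^{-\kappa}/t$, which proves (b). \qed

\subsection{A Polygon of Slow Descent}
For (c) we construct a path along which the objective decreases while the distance to the minimizer grows. A similar trade-off governs the rate of matching pursuit \cite{dt,ks}.

Take $\varphi_l=\theta^l$ with $1/\rho<\theta<1$, so that $\chi_m=\theta^m/(1-\theta^2)$ and $\sigma_m=m\theta^{m-1}$. Put
$$
\lambda=\frac{\rho+\theta}{1+\rho\theta},\qquad Q=\frac{\rho\theta-1}{\rho-\theta},\qquad X_j(i)=\lambda^j\theta^{|i-j|},\qquad L_j=(\lambda-\theta)\lambda^j .
$$
Then $Q<\theta<1<\lambda<1/\theta$. Since $\lambda-\theta=\rho(1-\lambda\theta)$, we have $X_{j+1}=X_j+L_jV_j$. Write $X_j^\tau=X_j+\tau L_jV_j$.

As $\theta\uparrow1$, we have $\log\lambda\sim\frac{\rho-1}{\rho+1}(1-\theta)$ and $\log\frac1Q\sim\frac{\rho+1}{\rho-1}(1-\theta)$, so that $\log\frac1{Q\lambda}\big/\log\frac\lambda Q\to\gamma_*$. Fix $\theta$ so close to $1$ that $P_1<0$ and that
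\begin{equation}\label{choice}
\lambda^2>(\lambda/q)^{1-\gamma},\qquad q\lambda>3/4,\qquad\lambda/q<3/2
\end{equation}
holds for $q=Q$, and hence for $q$ near $Q$.

Summing geometric series gives $\ip{u_i}{X_l}=S\lambda^lI_{l-i}$, where $S=(\rho-\theta)/(1-\theta^2)$ and, for $m\ge-1$,
\begin{equation}\label{I}
I_{1+m}=Q\theta^m(1-mz),\qquad I_{-m}=\theta^m(1+mz'),
\end{equation}
with $z=\theta/Q-1$ and $z'=1-\theta Q$. By Bernoulli's inequality $I_l\le Q^l$, with equality only for $l=0,1$.

The objective will be built from affine functions $\ell_j$, and from walls with normals $n_j(s)$ that turn the momentum at the vertices:
$$
\ell_j(x)=q^j\bigl(\ip{u_j}x-\nu\lambda^j\bigr),\qquad\nu=\frac{S(Q-q)}{1/\lambda-q},\qquad n_j(s)=su_j-u_{j-1}.
$$
This value of $\nu$ makes $\ell_{j-1}(X_j)=\ell_j(X_j)$. Let
$$s_-=P_1'/P_0'=\theta-\frac{1-\theta^2}{2\rho},\qquad s_+=P_0/P_1 .$$
Then $Q<s_-<\theta<1<s_+$. From \eqref{gram} we obtain
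\begin{gather}
\operatorname{sgn}\ip{n_j(s)}{V_{j-1}}=\operatorname{sgn}(s_+-s),\qquad\operatorname{sgn}\ip{n_j(s)}{V_j}=\operatorname{sgn}(s_--s),\label{sgn}\\
\ip{n_j(s_+)}{V_{j-2}}=\ip{n_j(s_+)}{\mathbf e_{j-1}}=K/|P_1|,\label{adjplus}\\
\ip{n_j(s_-)}{V_{j+1}}=1/(KP_0')<0<\theta-s_-=\ip{n_j(s_-)}{\mathbf e_{j+1}}.\label{adjminus}
\end{gather}

\begin{lemma}\label{margins}
For some $q<Q$ satisfying \eqref{choice}, the following hold for all $j$.
\begin{enumerate}
\item[1.] For $\tau\in[0,3]$ we have $\ell_j(X_j^\tau)\ge c(q\lambda)^j$. Moreover,
$$(\ell_j-\ell_i)(X_j^\tau)\ge c\bigl((q\lambda)^i+(q\lambda)^j\bigr)$$
if $i\le j-2$ and $\tau\in[0,3]$, or if $i\ge j+2$ and $\tau\in[0,1]$.
\item[2.] For $s\in\{s_-,s_+\}$ we have $\ip{n_j(s)}{X_j}\ge c\lambda^j$. The gap $\ip{n_j(s)}{X_j-X_l}$ is at least $c\lambda^j$ for $l\ne j$, except that it vanishes for $(s,l)=(s_+,j-1)$ and $(s_-,j+1)$. For $l\ge j$ and $\tau\in[1,3]$, the gap at $X_l^\tau$ is at least a third of the gap at $X_{l+1}$.
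\end{enumerate}
\end{lemma}
\begin{proof}
By self-similarity take $j=0$. We use one elementary fact. An affine function with values $y_0\ge0$ and $y_1\ge\frac34y_0$ at $\tau=0$ and $\tau=1$ is at least $y_1/3$ on $[1,3]$.

\textit{1.} First let $q=Q$. Then $\ell_0>0$ and $\ell_0>\ell_i$ for $|i|\ge2$ and $\tau\in[0,1]$, since $I_l<Q^l$ for $l\neq0,1$. For $i\le-2$ and $m=-i-1$, the values of $\ell_0-\ell_i$ at $X_0$ and $X_1$ are proportional to consecutive terms of the sequence
$$(\lambda\theta)^m\bigl((1+z)^{-m}-1+mz\bigr).$$
Their ratio is at least $\lambda\theta>3/4$. For $\ell_0$ itself the ratio is $Q\lambda>3/4$. So these strict inequalities extend to $\tau\le3$. In the same way, \eqref{I} gives $\ip{u_i}{X_0^\tau}\le0$ on $[0,3]$ for all sufficiently negative $i$.

Now let $q<Q$ be close to $Q$. For those negative $i$ we have $\ell_i\le-\nu(q\lambda)^i$ with $\nu>0$. For large positive $i$ we have $\ell_i\le CQ^i$. The finitely many remaining inequalities follow by continuity in $q$.

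\textit{2.} By \eqref{I}, on each side of $l=0$ we have $\ip{n_0(s)}{X_l}=\vartheta^m(a+bm)$ with $m=|l|$. Here $\vartheta=\lambda\theta$ for $l\ge0$, $\vartheta=\theta/\lambda$ for $l\le0$, and $a=S(s-Q)>0$. By \eqref{sgn}, $\vartheta(a+b)\le a$, with equality only in the two stated cases. The gaps $d_m=a-\vartheta^m(a+bm)$ therefore satisfy
$$
d_{m+1}-\vartheta d_m=(1-\vartheta)a-b\vartheta^{m+1}\ge(1-\vartheta)(1-\vartheta^m)a .
$$
This gives all the claims.
\end{proof}

\subsection{Proof of Theorem \ref{lowerthm}(c)}
Let $\varepsilon$ be a small constant. The constants in $O(\cdot)$ do not depend on it. We first prescribe gradients that steer the iterates along the polygon, and then find a convex function that produces them. Extend the tuning by $h_k=h_{N-1}$ and $\zeta_k=0$ for $k\ge N$.

\textit{1. The trajectory.} Start at $x_0=X_0$. Stage $j$ consists of a \textit{turn}, absent for $j=0$, followed by a \textit{straight}. In stage $j$ we maintain $m_k=A_ku_{j-1}+B_ku_j$ with $A_k,B_k\ge0$, and we call $h_k(A_k+B_k)$ the length of step $k$.

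On straight $j$ we have $A_k=0$, $g_k=\varepsilon q^ju_j$ and $D_k=D^{(j)}$. The straight ends with the first step at which its total length reaches $L_j$.

Turn $j$ begins at an index $k_j$ with $m_{k_j-1}=b_ju_{j-1}$, so its initial values are $(A,B)=(b_j,0)$. For a parameter $s\in[s_-,s_+]$, use
$$
g_k=\varepsilon q^ju_j+w_kn_j(s),\qquad w_k=\min(\sqrt\varepsilon,\zeta_kA_{k-1}).
$$
Then
\begin{equation}\label{AB}
A_k=\zeta_kA_{k-1}-w_k,\qquad B_k=\zeta_kB_{k-1}+sw_k+\varepsilon q^j .
\end{equation}
The turn ends with the first step $k_j'$ at which $A_k=0$, and this index does not depend on $s$. During the turn $B_k/A_k$ increases. We switch from $D^{(j-1)}$ to $D^{(j)}$ when $m_k(j)=\rho B_k-A_k$ becomes positive. Consequently
\begin{equation}\label{velocity}
-D_km_k=A_kV_{j-1}+B_kV_j-(1-1/K)\min(A_k,\rho B_k)\,\mathbf e_j .
\end{equation}

The resulting map $m\mapsto Dm$ is continuous, positively homogeneous and increasing in each coordinate. For any $s>0$, the vector $m_k$ is a positive multiple of $m=u_{j-1}+\tau n_j(s)$, where $\tau\in[0,1]$ increases with $k$. Along this segment,
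\begin{equation}\label{mono}
\ip{n_j(s)}{-Dm}\ \text{ decreases from }\ \ip{n_j(s)}{V_{j-1}}\ \text{ to }\ s\ip{n_j(s)}{V_j}.
\end{equation}
By \eqref{sgn}, all increments of $\ip{n_j(s)}{x_k}$ in the turn are nonnegative if $s=s_-$, and nonpositive if $s=s_+$. By continuity we can choose $s=s_j$ so that, with $n_j=n_j(s_j)$,
$$\ip{n_j}{x_{k_j'}-x_{k_j}}=0 .$$
The increments change sign at most once, from positive to negative. Hence $\ip{n_j}{x_k-x_{k_j}}\ge0$ for $k_j\le k\le k_j'$. Since $w_k=\sqrt\varepsilon$ for $k<k_j'$, at every step of the turn
\begin{equation}\label{wall}
w_kn_j\ \text{ is a subgradient of }\ \sqrt\varepsilon\,\ip{n_j}{x-x_{k_j}}_+\ \text{ at }x_k .
\end{equation}

\textit{2. Turns are short.} We claim that turn $j$, together with the step before it, has length $O(\sqrt\varepsilon\lambda^j)$. If $\zeta\equiv0$, each turn is a single step and all steps have length at most $\varepsilon$.

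Otherwise $\eta_k$ is nonincreasing. Put $e_k=|m_k|^2_{\eta_k}$, $x_{-1}=x_0$ and $h_{-1}=h_0$. For $\zeta\in[0,1]$, every inner product satisfies $|\zeta m+g|^2\le|m|^2+2\ip gm+2|g|^2$. Therefore
\begin{equation}\label{energy}
e_k\le e_{k-1}-2\ip{g_k}{x_k-x_{k-1}}+2h_{k-1}|g_k|^2 .
\end{equation}
Let $E_0=0$ and $E_j=e_{k_j-1}\asymp h_{k_j-1}b_j^2$. Turn $j$ has at most $b_j/\sqrt\varepsilon+1$ steps. On them $A_k+B_k=O(b_j)$, by \eqref{AB} and $b_j\ge\varepsilon q^{j-1}$. So the length in the claim is $O(E_j/\sqrt\varepsilon+\sqrt{E_j})$.

Suppose that this length is at most $\lambda^j$, and sum \eqref{energy} over stage $j$. The steps $k-1$ that occur have total length $O(\lambda^j)$. Since $B_k\ge\varepsilon q^j$, the terms involving $\varepsilon q^ju_j$ contribute $O(\varepsilon q^j\lambda^j)=O(\varepsilon)$. The terms $-2w_k\ip{n_j}{x_k-x_{k-1}}$ have a nonpositive sum by \eqref{wall}, because the wall function vanishes at $x_{k_j-1}$ and $x_{k_j'}$. Finally,
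$$\sum_kh_{k-1}w_k^2\le\sqrt\varepsilon\,h_{k_j-1}b_j=O\bigl(\sqrt{\varepsilon E_j}\bigr).$$
Hence $\sqrt{E_{j+1}}\le\sqrt{E_j}+O(\sqrt\varepsilon)$. For small $\varepsilon$, induction gives $E_j=O(\varepsilon j^2)$ and a length $O(\sqrt\varepsilon j^2)=O(\sqrt\varepsilon\lambda^j)$, as claimed.

By \eqref{velocity}, every iterate of stage $j$ now has the form
\begin{equation}\label{track}
x_k=X_j^\tau+r_k,\qquad r_k(i)=O(\sqrt\varepsilon\lambda^i),\qquad\ip{u_i}{r_k}=O(\sqrt\varepsilon\lambda^i)\quad(i\in\mathbb Z),
\end{equation}
with $\tau\in[0,1]$, and $\tau=0$ during the turn. Here we used $\sum_l\lambda^l\theta^{|i-l|}=O(\lambda^i)$.

\textit{3. The last stage.} Suppose first that step $N$ lies in stage $J+1\ge1$. Since $s_j>q$, \eqref{AB} shows inductively that $qA_k+B_k\ge\varepsilon q^jM_k$ in stage $j$. This stage has length $O(\lambda^j)$, so
\begin{equation}\label{gain}
\varepsilon t=O\bigl((\lambda/q)^J\bigr).
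\end{equation}
Now cancel turn $J+1$ and continue straight $J$ up to time $N$. By \eqref{AB}, the new coefficient of $u_J$ in $m_k$ is at most the old value of $A_k+B_k/q$. So \eqref{track} still holds on the last straight, and at time $N$ we have
$$1\le\tau\le1+\lambda/q+O(\sqrt\varepsilon)\le3 .$$
We also add to $g_k$ a subgradient of
$$
\psi(x)=\delta\bigl(x(J+1)-X_J^{1/2}(J+1)\bigr)_+,\qquad\delta=\sqrt\varepsilon\min(1,\lambda^J/t).
$$
Coordinate $J+1$ increases along the polygon up to $X_{J+1}$, by $L_J$ on the last edge. So $\psi$ is inactive until $\tau\ge1/3$ on the last straight. Its only effect is to lower coordinate $J+1$ by at most $\delta t\le\sqrt\varepsilon\lambda^J$, which preserves \eqref{track}. In particular, $\psi(x_N)\ge c\delta\lambda^J$.

\textit{4. The objective.} Let $\tilde\ell_J=\ell_J$. Going backwards, shift each $\ell_{j-1}$ by a constant to a function $\tilde\ell_{j-1}$ that agrees with $\tilde\ell_j$ at $x_{k_j}$. By \eqref{track} and $q\lambda<1$, we have $\tilde\ell_j-\ell_j=O(\sqrt\varepsilon(q\lambda)^j)$. Define
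$$
f(x)=\varepsilon\Bigl(\max_{0\le j\le J}\tilde\ell_j(x)\Bigr)_++\sqrt\varepsilon\Bigl(\max_{1\le j\le J}\ip{n_j}{x-x_{k_j}}\Bigr)_++\psi(x),
$$
with the middle term omitted if $J=0$. This function is convex, nonnegative and $C$-Lipschitz. For small $\varepsilon$, the margins in Lemma \ref{margins} exceed the errors in \eqref{track} and in $\tilde\ell_j$. Together with $\nu>0$, this shows that $f(0)=0$. It remains to check that $g_k\in\partial f(x_k)$.

\textit{The piece $\tilde\ell_j$ is maximal in stage $j$.} By Lemma \ref{margins}, it is positive there and exceeds $\tilde\ell_i$ for $|i-j|\ge2$. The difference $\tilde\ell_j-\tilde\ell_{j-1}$ has gradient $q^{j-1}n_j(q)$, and $q<s_-$. By \eqref{sgn} and \eqref{mono}, this difference increases through straight $j-1$, turn $j$ and straight $j$, and it vanishes at $x_{k_j}$. On turn $j-1$ it is negative by \eqref{track}, since $\ip{n_j(q)}{V_{j-1}}>0$. This settles the neighbouring pieces.

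\textit{Wall $j$ is inactive outside turn $j$.} For $s=s_j$ we need
$$
\ip{n_j(s)}{x_k-x_{k_j}}\le0\quad(k<k_j),\qquad\ip{n_j(s)}{x_k-x_{k_j'}}\le0\quad(k>k_j').
$$
With the trajectory fixed, these conditions are affine in $s$, so it suffices to check them at $s_\pm$.
\begin{itemize}
\item On straights $j-1$ and $j$ they follow from \eqref{sgn}.
\item For $s=s_+$, the quantity $\ip{n_j(s)}{x_k}$ is also nondecreasing on straight $j-2$ and turn $j-1$, by \eqref{adjplus} and \eqref{velocity}.
\item For $s=s_-$, it is also nonincreasing on turn $j+1$ and straight $j+1$, by \eqref{adjminus} and \eqref{velocity}.
\item All other iterates are covered by the margins of Lemma \ref{margins}.
\end{itemize}

The displacement caused by $\psi$ occurs only where $\tau\ge1/3$ on the last straight. There all the above inequalities have margins, except the one for wall $J$ with $s=s_-$. For that one, the displacement has the favourable sign by \eqref{adjminus}. Together with \eqref{wall}, this proves $g_k\in\partial f(x_k)$ for $k<N$.

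Finally, with $\varepsilon$ fixed, \eqref{gain} and \eqref{choice} give $\lambda^{2J}\ge ct^{1-\gamma}$. Thus
$$
f(x_N)\ge\psi(x_N)\ge c\min(1,\lambda^{2J}/t)\ge c(1+t)^{-\gamma}.
$$
If instead step $N$ lies in stage $0$, take $f=\varepsilon(\ell_0)_+$. Then $f(x_N)\ge c$ by Lemma \ref{margins}. \qed

\subsection{Proof of Theorem \ref{mainthm}}
For the upper bounds, take $hN=N^{\kappa/(1+\gamma)}$ in Theorem \ref{sgdthm}, and $k_0=N^{(1+2\gamma)/(2+2\gamma)}$ in Theorem \ref{momthm}. The errors are at most $CN^{-\kappa\gamma/(1+\gamma)}$ and $CN^{-\gamma/(1+\gamma)}$, respectively.

For the lower bounds, note that for every $t>0$ and $0<\beta\le1$,
$$
\max\bigl\{(1+t)^{-\gamma},\,tN^{-\beta}\bigr\}\ge\tfrac12N^{-\beta\gamma/(1+\gamma)} .
$$
For (i), combine Theorem \ref{lowerthm}(b) and (c) with $\beta=\kappa$. For (ii), combine (a) and (c) with $\beta=1$. In all four bounds, let $\gamma\to\gamma_*$ and $\kappa\to\kappa_*$. \qed

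\section{Conclusion}
With nonincreasing diagonal learning rates, momentum multiplies the worst-case convergence exponent by exactly $1/\kappa_*$. The gain is present for every $K>1$, and it requires momentum parameters that approach $1$. Two questions remain open. Our lower bounds use nonsmooth objectives, and we have not determined the exponents under a fixed smoothness constant. We have also not ruled out that a rapidly oscillating scalar schedule, which is not unimodal, could recover part of the gain without momentum.

\end{document}
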